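# Purification limits of a continuously monitored quantum oscillator: arbitrary read-outs, feedback, and anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how pure a thermally damped oscillator can be kept by up to two quadrature detectors whose measurement angle is controlled. We assume that the stronger detector is at least as efficient as the weaker one, and that the detector quality exceeds that of the bath.

In an isotropic frame we allow any measurement of the collected light, including photon counting and collective measurements with a quantum memory. Starting from equilibrium, the mean conditional von Neumann entropy never falls below the steady value given by homodyne detection at a rapidly rotating angle. This holds with arbitrary feedback on the angle if the detectors are lossless. It also holds for every prescribed angle if the stronger detector loses at least as much light as the weaker one.

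The limit fails when loss, photon counting and feedback are combined. For one detector of any efficiency in $(0,1)$ and sufficiently weak damping, we construct a strategy that sustains a lower entropy.

Finally, for homodyne detection in an anisotropic frame, the best vibrational protocol maximizes the long-time purity among all angle protocols. We prove this for one detector, and for two whenever the best vibration is not a fixed angle.

## I. Introduction

A monitored quantum system is purified by the information in its record and mixed by whatever escapes unobserved. This balance sets the performance of measurement-based cooling [1,2] and of work extraction from monitored systems [3]. It depends on what is measured. For a qubit, feedback on the measurement axis accelerates purification [4], and optimal strategies are known [5].

Sabbagh, Movilla Miangolarra, Jordan and Georgiou [6] recently posed the corresponding problem for a damped oscillator under homodyne detection, with the angle of the measured quadratures as the control. In an isotropic frame, all their strategies approach the same purity $p_{\rm fr}$, that of a rapidly rotating detector. In an anisotropic frame their strategies separate, and the best sinusoidal vibration of the angle sustains a purity $p^\star$. They left global optimality open, and suggested that feedback may bring further gains outside the Gaussian regime. The underlying question is whether these purities are limits of the detectors or only of the protocols examined.

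Earlier optimizations of monitored linear systems range over static Gaussian detection schemes [3,7,8]. Classically, rapid switching among sensors is optimal for the long-time estimation error [9], but there the choice of sensor does not disturb the system. Bounds that hold for all quantum measurements are known for tracking a classical signal [10,11].

Closest to our first result is the recent proof that Gaussian ensembles attain the entanglement of formation of Gaussian states [12,13]. By the Koashi–Winter duality [14], Gaussian measurements therefore suffice to minimize the conditional entropy in a fixed Gaussian state of finitely many modes. This does not identify the measurement, which may be nonlocal in time, or optimize the protocol. Moreover, feedback generally makes the averaged state non-Gaussian.

Section II sets up the model and its standing assumptions. We then prove three results.

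*i) Arbitrary read-outs (Sec. III).* In an isotropic frame, the entropy corresponding to $p_{\rm fr}$ bounds the mean conditional entropy for every measurement of the collected light. Feedback on the angle is allowed for lossless detectors. For lossy detectors the angle is prescribed, and the losses are ordered like the strengths. The lossless result extends to passive networks.

*ii) Heralded protocols (Sec. IV).* With one lossy detector and weak damping, a photon click followed by feedback on the angle breaks this limit in the long-time average. Neither ingredient can do so alone.

*iii) Anisotropic frames (Sec. V).* Under homodyne detection, no protocol sustains an average purity above $p^\star$. This holds if there is one detector, or if the optimal vibration is not a fixed angle.

All proofs are in the Appendix.

## II. Conditional dynamics

### A. Homodyne detection

We use the model of Ref. [6]. Let $\hat{\mathbf x}=(\hat X,\hat P)^\top$ with $[\hat X,\hat P]=i$, and set

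$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad D_s=\mathrm{diag}(e^s,e^{-s}),\qquad A^\sharp:=JAJ^\top .$$

For a symmetric matrix, $A^\sharp$ is the adjugate. The oscillator has frequency $\omega>0$. Its bath has decay rate $\kappa$ and equilibrium variance $\sigma_{\rm th}=\bar n+\frac12$.

Let $v_1,v_2$ be the columns of $D_se^{-\theta_tJ}$, where $\theta_t$ is the control and $s$ is the anisotropy. Detector $j$ has Lindblad operator $\frac12\sqrt{k_j}\,v_j^\top\hat{\mathbf x}$ and efficiency $\eta_j$. Its collected and lost strengths are $r_j=\eta_jk_j$ and $\ell_j=(1-\eta_j)k_j$. We write

$$R=\sum_jr_jv_jv_j^\top,\qquad \Lambda=\sum_j\ell_jv_jv_j^\top .$$

Under homodyne detection a Gaussian state stays Gaussian, with purity $p_t=1/(2\sqrt{\det\Sigma_t})$ and covariance

$$\dot\Sigma=\omega[\Sigma,J]+2\kappa(\sigma_{\rm th}I-\Sigma)+\tfrac14(R+\Lambda)^\sharp-\Sigma R\Sigma. \tag{1}$$

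Let $\bar k,\bar r,\bar\ell$ denote averages over $j=1,2$, and let $\eta_{\rm eff}=\bar r/\bar k$. Following Ref. [6], we assume throughout that

$$\kappa>0,\qquad r_1>0,\qquad k_1\ge k_2\ge0,\qquad \eta_1\ge\eta_2,\qquad 4\eta_{\rm eff}\sigma_{\rm th}^2>1. \tag{2}$$

A single detector corresponds to $k_2=0$. The ordering gives constants $b,c\ge0$ with

$$k_j/4=c^2r_j+b,\qquad j=1,2. \tag{3}$$

Indeed, if $r_1>r_2$, take $4c^2=(k_1-k_2)/(r_1-r_2)$ and $4b=k_1k_2(\eta_1-\eta_2)/(r_1-r_2)$. Otherwise the detectors are identical, and we take $b=0$.

For $s=0$, rapid rotation sustains the covariance $\sigma_{\rm fr}I$ and the purity $p_{\rm fr}=1/(2\sigma_{\rm fr})$ [6], where $\sigma_{\rm fr}>0$ solves

$$2\kappa(\sigma_{\rm th}-\sigma_{\rm fr})+\bar k/4-\bar r\sigma_{\rm fr}^2=0. \tag{4}$$

Equations (2)–(4) imply

$$\max(c,\tfrac12)\le\frac1{2\sqrt{\eta_{\rm eff}}}<\sigma_{\rm fr}<\sigma_{\rm th}. \tag{5}$$

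The corresponding occupation and entropy are

$$n_{\rm fr}=\sigma_{\rm fr}-\tfrac12,\qquad S_{\rm fr}=g(n_{\rm fr}),\qquad g(n)=(n+1)\ln(n+1)-n\ln n .$$

### B. General read-outs

For $s=0$ we pass to the frame rotating with the oscillator, which only redefines $\theta_t$. The input–output equations [15] of the model are

$$\begin{aligned}
d\hat{\mathbf x}&=-\kappa\hat{\mathbf x}\,dt+\sqrt{2\kappa}\,d\xi+\tfrac12\sum_jJv_j\big(\sqrt{r_j}\,dZ^{\rm c}_j+\sqrt{\ell_j}\,dZ_j\big),\\
d\xi^{\rm out}&=d\xi-\sqrt{2\kappa}\,\hat{\mathbf x}\,dt,\\
dY_j^{\rm out}&=dY_j+\sqrt{\ell_j}\,v_j^\top\hat{\mathbf x}\,dt,\qquad dZ_j^{\rm out}=dZ_j .
\end{aligned} \tag{6}$$

Here $\xi$ is the two-component thermal noise. The vacuum noises $Y_j,Z_j$ describe the lost light, with $\langle dY_j^2\rangle=\langle dZ_j^2\rangle=dt$ and $\langle dY_jdZ_j\rangle=-i\,dt$. The collected light $Y_j^{\rm c},Z_j^{\rm c}$ obeys the same relations with $r_j$ in place of $\ell_j$. Homodyne detection means measuring $Y_j^{\rm c,out}$.

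A *strategy* has decision times that may be arbitrarily close but do not accumulate. At each one, the observer applies an arbitrary quantum instrument to a quantum memory and to all light collected so far. The outcomes determine a measurable angle function until the next decision time. The angle is *prescribed* if it does not depend on the outcomes; the read-out may still adapt. The observer has no other access to the oscillator.

The state $\hat\rho_t$ is the oscillator's state conditioned on all outcomes up to $t$. These may include a final measurement of the memory and collected light at time $t$. Our figure of merit is the mean von Neumann entropy $\mathbb E\,S(\hat\rho_t)$. For Gaussian states, $S$ is a decreasing function of the purity.

The *environment* consists of the outgoing bath field, the lost light, and systems purifying the thermal noise and the initial thermal state.

## III. Arbitrary read-outs

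### A. The fast-rate limit

**Theorem 1.** *Let $s=0$ and assume (2). Consider any strategy for which either*

*(a) the angle is prescribed and $\ell_1\ge\ell_2$, or*

*(b) the detectors are lossless, $\ell_1=\ell_2=0$.*

*If the oscillator starts in its thermal state, uncorrelated with the observer, then*

$$\mathbb E\,S(\hat\rho_t)\ge S_{\rm fr}\qquad\text{for all }t\ge0. \tag{7}$$

*For any initial state of finite energy, possibly entangled with the observer's memory,*

$$\mathbb E\,S(\hat\rho_t)\ge S_{\rm fr}-Ke^{-\gamma_0t}.$$

*The constants $K,\gamma_0>0$ depend only on the parameters and the initial energy.*

The bound is sharp, since homodyne detection with $\theta_t=\Omega t$ approaches it as $t\to\infty$ and then $\Omega\to\infty$. The condition $\ell_1\ge\ell_2$ holds for a single detector, for equal efficiencies, and in all numerical examples of Ref. [6].

Two consequences follow for a thermal start. First, the entropy of a state with mean occupation $n$ is at most the concave function $g(n)$. Hence no record-dependent unitary applied at time $t$ can bring the mean occupation below $n_{\rm fr}$. As $\kappa\to0$ with $\kappa\sigma_{\rm th}$ fixed,

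$$n_{\rm fr}\to\tfrac12\big(\eta_{\rm tot}^{-1/2}-1\big),\qquad \eta_{\rm tot}=\frac{\bar r}{\bar k+8\kappa\sigma_{\rm th}}.$$

This is the familiar limit of homodyne feedback cooling [1,2]. Under (a) or (b), no other receiver conditions the oscillator better.

Second, if $\ell_1\ge\ell_2$, homodyne detection gives $p_t\le p_{\rm fr}$ on every record, even with feedback. The reason is that the solution of (1) depends only on the realized angle function, to which (a) applies.

### B. Correlations with the environment

The proof does not follow the conditional state. Instead we exhibit a correlation between the oscillator and its environment that every admissible strategy leaves behind. Set

$$\beta=p_{\rm fr},\qquad \alpha=\frac{1-\beta}2,\qquad \varepsilon=\frac{1-\beta^2}4,$$

and

$$\pi_+=\sigma_{\rm fr}-\frac\beta2=n_{\rm fr}+\alpha=4\varepsilon\sigma_{\rm fr}. \tag{8}$$

For an operator $\hat L$, define

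$$\|\hat L\|_\beta^2=(1-\alpha)\langle\hat L\hat L^\dagger\rangle+\alpha\langle\hat L^\dagger\hat L\rangle .$$

**Proposition 1.** *Let $\hat a$ be linear in $\hat X,\hat P$, with $[\hat a,\hat a^\dagger]=1$, and let $\hat e$ act on another system. In any joint state in which both have finite second moments, the oscillator's entropy satisfies*

$$S\ge S_{\rm fr}+\mu\Big(\frac1{\pi_+}-\frac{\|\hat a-\hat e\|_\beta^2}{\varepsilon}\Big),\qquad \mu:=\pi_+^2\ln\Big(1+\frac1{n_{\rm fr}}\Big). \tag{9}$$

This is a variant of the inequalities between entanglement and Einstein–Podolsky–Rosen variance due to Giedke *et al.* [16] and Adesso [12]. We need it for an arbitrary $\hat e$, so Appendix 1 gives a direct proof. Its reduction to thermal spectra follows ideas of Beigi and Rahimi-Keshari [17]. The intermediate quantity is the Fisher information of the $\beta$-logarithmic derivative [18].

The main step is the following.

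**Proposition 2.** *Under the hypotheses of Theorem 1, for each $t$ there are an operator $\hat a$ as above and an environment operator $\hat e$, both independent of the record, such that*

$$\mathbb E\,\|\hat a-\hat e\|_\beta^2\le(1+K'e^{-\gamma_0t})\,\varepsilon/\pi_+ . \tag{10}$$

*For a thermal start, $K'=0$. In general, $K'$ and $\gamma_0>0$ depend only on the parameters and the initial energy.*

Theorem 1 follows by applying (9) to each conditional state and averaging.

The operator $\hat e$ is the output of a Kalman-type filter with complex gains, run on the environment. Its error is governed by the Hermitian Riccati equation

$$\dot\Pi=2\kappa(\Theta-\Pi)+\tfrac14\Lambda^\sharp-\frac{\Pi R\Pi}{4\varepsilon},\qquad \Pi_0=\Theta:=\sigma_{\rm th}I-\tfrac\beta2C, \tag{11}$$

where $C=-iJ$ is the matrix of commutators of $\hat{\mathbf x}$. For $\beta=p_{\rm fr}$, this equation has a constant subsolution, generally indefinite, that works for every angle at once (Appendix 2).

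### C. Networks

**Corollary 1.** *Consider $M$ oscillators with a number-conserving quadratic Hamiltonian and identical independent baths, with $\kappa,\bar n>0$, starting in the product thermal state. Let lossless detectors of total strength $2M\bar k$ measure quadratures given by unit vectors in $\mathbb R^{2M}$, chosen by arbitrary feedback. Then, for every read-out and all $t$,*

$$\mathbb E\,S(\hat\rho_t)\ge MS_{\rm fr},$$

*where $S_{\rm fr}$ is computed from (4) with $\bar r=\bar k$.*

One homodyne detector cycling rapidly through the $2M$ coordinate quadratures approaches this value. The proof, which uses Ref. [13], is in Appendix 3.

## IV. Heralded protocols

Theorem 1 allows loss or feedback on the angle. It cannot be extended to allow both.

**Theorem 2.** *Let $s=0$, and take a single detector with efficiency $0<\eta<1$. Fix $\omega$, $k_1$ and $\bar n$, with $4\eta\sigma_{\rm th}^2>1$. For every sufficiently small $\kappa>0$, there is a strategy starting from the thermal state with*

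$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\,S(\hat\rho_t)\,dt<S_{\rm fr}. \tag{12}$$

*It uses homodyne detection, a displaced on/off photodetector, and switching between a lab-fixed and a phase-locked angle.*

The mechanism is clearest at $\kappa=0$, where $p_{\rm fr}=\sqrt\eta$. By (1), the deviation $\delta=\det\Sigma-1/(4\eta)$ obeys

$$\dot\delta=-r_1V\delta, \tag{13}$$

where $V$ is the variance of the measured quadrature. At a lab-fixed angle, $V$ tends to a positive constant and $\delta$ decays exponentially. At a phase-locked angle, $\dot V=-r_1V^2$, so

$$\delta_t=\frac{\delta_0}{1+r_1V_0t}. \tag{14}$$

Feedback can thus erase an unfavorable deviation at finite total cost, and hold a favorable one for an unbounded total gain. Homodyne detection of a Gaussian state produces no random deviations to exploit, but a photon click does.

Heralding is known to improve cooling on selected records [19]. In (12), every record is counted. The proof is in Appendix 4.

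## V. Anisotropic frames

We return to homodyne detection and allow any $s$. By (3), Eq. (1) becomes

$$\dot\Sigma=\omega[\Sigma,J]-2\kappa\Sigma+Q+c^2R^\sharp-\Sigma R\Sigma,\qquad Q:=2\kappa\sigma_{\rm th}I+bD_s^{-2}. \tag{15}$$

Assume $r_1>r_2$, since otherwise the angle has no effect. Fast sinusoidal vibration of the angle realizes any constant $R$ in the disk [6]

$$\mathcal R=\Big\{D_s\Big(\bar rI+\tfrac{r_1-r_2}2\begin{bmatrix}u&v\\v&-u\end{bmatrix}\Big)D_s:\ u^2+v^2\le1\Big\}.$$

Its boundary consists of the fixed angles. Let $p_\infty(R)$ be the steady purity of (15), and let $p^\star=\max_{\mathcal R}p_\infty$.

**Theorem 3.** *Assume (2) and $r_1>r_2$, and let $s$ be arbitrary. Suppose that $k_2=0$, or that $p^\star$ is attained in the interior of the disk. Then, under homodyne detection from the thermal state,*

$$\lim_{T\to\infty}\ \sup_{\theta(\cdot)}\ \frac1T\int_0^Tp_t\,dt=p^\star, \tag{16}$$

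*where the supremum is over all measurable protocols. The same holds for the geometric-mean purity.*

The three optima reported for $s=1$ in Ref. [6] are interior. In such cases, the advantage of variational control over ideal vibration vanishes at long horizons.

The difficulty is that the control changes both the information and the noise, so the classical convexity argument [9] does not apply. We remove it with the variables

$$w=\frac1{\det\Sigma-c^2},\qquad N=w\Sigma,\qquad h=1+2c^2w. \tag{17}$$

They satisfy $\det N=w+c^2w^2$ and turn (15) into

$$\dot N=F(N,w,R):=\omega[N,J]+h\,(R^\sharp+2\kappa N)-c^2w^2Q-NQ^\sharp N. \tag{18}$$

Under (2), $F$ is matrix concave in $(N,w)$. Appendix 5 uses this to pass from first-order optimality on the disk to global optimality in time.

## VI. Conclusions

*Limits and gains.* Under the hypotheses of Theorem 1, the fast-rate entropy is fixed by the detectors and the bath, and no receiver improves on it. Theorem 2 confirms that feedback can help outside the Gaussian regime. For a single detector, the gain disappears if the loss or the feedback is removed, or if the read-out is purely homodyne. Under the hypotheses of Theorem 3, the long-time anisotropic control problem reduces to an optimization over a disk.

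*Open questions.* We have not quantified the largest gain possible in Theorem 2. Theorem 1 does not bound the mean of $\mathrm{tr}\,\hat\rho_t^2$ for non-Gaussian states, or identify the fastest approach to the limit. Arbitrary read-outs for $s\ne0$ remain open. So does the case of two homodyne detectors whose vibrational optimum lies only on the boundary of the disk.

## Appendix: Proofs

### 1. Proposition 1

*Eliminating $\hat e$.* Purify the joint state and write it in Schmidt form between the oscillator and the rest,

$$|\psi\rangle=\sum_k\sqrt{\lambda_k}\,|k,k\rangle,\qquad\lambda_0\ge\lambda_1\ge\cdots.$$

Complete the oscillator's vectors to a basis, placing the added vectors last, and enlarge the other space if needed.

Put $\hat L=\hat a-\hat e$. For $k<l$ with $\lambda_k>0$, let $A_{kl}=\langle k|\hat a|l\rangle$ and $W=\langle l|\hat e|k\rangle$. These are defined because the second moments are finite. We have

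$$\langle k,l|\hat L|\psi\rangle=A_{kl}\sqrt{\lambda_l}-W\sqrt{\lambda_k},\qquad
\overline{\langle l,k|\hat L^\dagger|\psi\rangle}=A_{kl}\sqrt{\lambda_k}-W\sqrt{\lambda_l}.$$

Eliminating $W$ and applying the Cauchy–Schwarz inequality with weights $\alpha,1-\alpha$ gives

$$\frac{\|\hat L\|_\beta^2}\varepsilon\ge\sum_{k<l}|A_{kl}|^2(\lambda_k-\lambda_l)\,\varphi\Big(\frac{\lambda_l}{\lambda_k}\Big),\qquad \varphi(t)=\frac{1-t}{\alpha+(1-\alpha)t}. \tag{A1}$$

*Eliminating the basis.* For $\lambda_j>0$, the commutation relation gives

$$j+1=\sum_{k\le j}\big(\|\hat a^\dagger|k\rangle\|^2-\|\hat a|k\rangle\|^2\big)\le\sum_{k\le j<l}|A_{kl}|^2 .$$

Set $d_j=\lambda_j-\lambda_{j+1}$ and $n_j=\lambda_{j+1}/d_j$, omitting indices with $d_j=0$. In (A1), write $\lambda_k-\lambda_l=\sum_{k\le j<l}d_j$. Since $\varphi$ decreases,

$$\varphi(\lambda_l/\lambda_k)\ge\varphi(\lambda_{j+1}/\lambda_j)=\frac1{n_j+\alpha}\qquad(k\le j<l).$$

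Therefore

$$\frac{\|\hat L\|_\beta^2}\varepsilon\ge\sum_j\frac{(j+1)d_j}{n_j+\alpha}. \tag{A2}$$

The weights $(j+1)d_j$ sum to one.

*The entropy.* The numbers $d_{i+k}$ form a probability distribution on pairs $(i,k)$, and both of its marginals are $\lambda$. Subadditivity gives $-\sum_j(j+1)d_j\ln d_j\le2S$. Moreover,

$$d_jg(n_j)=\lambda_j\ln\lambda_j-\lambda_{j+1}\ln\lambda_{j+1}-d_j\ln d_j .$$

Summation by parts yields

$$\sum_j(j+1)d_j\,g(n_j)\le-S+2S=S. \tag{A3}$$

The boundary term vanishes because $-\lambda_j\ln\lambda_j$ is summable and eventually decreasing.

*A scalar inequality.* By (A2) and (A3), it suffices to show that $f(n)=g(n)+\mu/(n+\alpha)$ is minimal on $[0,\infty)$ at $n_{\rm fr}$.

The sign of $f'(n)$ is that of $\zeta(n)-\zeta(n_{\rm fr})$, where $\zeta(n)=(n+\alpha)^2\ln(1+1/n)$. The sign of $\zeta'(n)$ is that of $\chi(n)-\alpha$, where

$$\chi(n)=2n(n+1)\ln(1+1/n)-n.$$

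From $\ln(1+1/n)\ge2/(2n+1)$ we get $\chi'\ge1$. Since $\chi(0)=0$, it follows that $\chi(n_{\rm fr})\ge n_{\rm fr}>\alpha=n_{\rm fr}/(2n_{\rm fr}+1)$.

So $\zeta$ first decreases and then increases, with $n_{\rm fr}$ on the increasing branch. The minimum of $f$ is therefore at $0$ or at $n_{\rm fr}$. Finally,

$$f(0)-f(n_{\rm fr})=n_{\rm fr}(2n_{\rm fr}+1)\ln(1+1/n_{\rm fr})-\ln(1+n_{\rm fr})\ge n_{\rm fr}>0.\qquad\blacksquare$$

### 2. Proposition 2

*Moments.* Define the $\beta$-moment matrix of a vector of operators $\hat u$ by the entries

$$(1-\alpha)\langle\hat u_j\hat u_k^\dagger\rangle+\alpha\langle\hat u_k^\dagger\hat u_j\rangle.$$

If this matrix is $E$, then $\|\phi^\dagger\hat u\|_\beta^2=\phi^\dagger E\phi$ for every $\phi\in\mathbb C^2$.

Purify the thermal state by a two-mode squeezed vacuum. Let $\hat{\mathbf x}'$ be the partner's quadratures, with the sign of its momentum reversed. The $\beta$-moment matrices of $\hat{\mathbf x}$ and $\hat{\mathbf x}'$ are $\sigma_{\rm th}I+\frac\beta2C$ and $\Theta$, and their cross block is $(\sigma_{\rm th}^2-\frac14)^{1/2}I$.

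Put $O=(\sigma_{\rm th}^2-\frac14)^{1/2}\Theta^{-1}$. Since $C^2=I$, the vector $\hat{\mathbf x}-O\hat{\mathbf x}'$ has $\beta$-moment matrix $\varepsilon\Theta^{-1}$.

Purify $\xi$ by $\xi'$ in the same way, and define

$$\tilde\xi=\xi-O\xi',\qquad \tilde Y_j=Y_j+i\beta Z_j .$$

Their increments have $\beta$-moments $\varepsilon\Theta^{-1}dt$ and $4\varepsilon\,dt$, respectively. Define $\tilde\xi^{\rm out}$ and $\tilde Y^{\rm out}_j$ likewise, using $\xi^{\rm out}$ and $Y_j^{\rm out}$.

*The filter.* For deterministic complex gains $\Gamma_0$ (a matrix) and $\Gamma_1,\Gamma_2$ (vectors), let $\hat{\mathbf e}_0=O\hat{\mathbf x}'$ and

$$\begin{aligned}
d\hat{\mathbf e}={}&\kappa\hat{\mathbf e}\,dt+\sqrt{2\kappa}\,d\xi^{\rm out}+\tfrac12\sum_j\sqrt{\ell_j}\,Jv_j\,dZ_j\\
&-\Gamma_0\big(d\tilde\xi^{\rm out}+\sqrt{2\kappa}\,\hat{\mathbf e}\,dt\big)+\sum_j\Gamma_j\big(d\tilde Y_j^{\rm out}-\sqrt{\ell_j}\,v_j^\top\hat{\mathbf e}\,dt\big).
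\end{aligned}$$

This operator acts on the environment alone. In both cases (a) and (b), its coefficients do not depend on the record. By (6), the error $\hat{\mathbf L}=\hat{\mathbf x}-\hat{\mathbf e}$ obeys

$$\begin{aligned}
d\hat{\mathbf L}={}&\kappa\hat{\mathbf L}\,dt+\tfrac12\sum_j\sqrt{r_j}\,Jv_j\,dZ_j^{\rm c}\\
&+\Gamma_0\big(d\tilde\xi-\sqrt{2\kappa}\,\hat{\mathbf L}\,dt\big)-\sum_j\Gamma_j\big(d\tilde Y_j+\sqrt{\ell_j}\,v_j^\top\hat{\mathbf L}\,dt\big).
\end{aligned} \tag{A4}$$

The observer's instruments act on neither the oscillator nor the environment, so they leave the record-averaged moments of $\hat{\mathbf L}$ unchanged. Given the record at a decision time, the later noises are still in their initial state. The averaged moments can therefore be computed from (A4) by the Itô rule.

*Case (a).* Let $\Pi_t$ solve (11). By standard Riccati theory it is positive definite, and bounded above uniformly in time and in the protocol. Put $E=\varepsilon C\Pi^{-1}C$. Using $CAC=A^\sharp$, we obtain

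$$\dot E=2\kappa E-\frac{2\kappa}\varepsilon E\Theta E+\tfrac14R^\sharp-\frac{E\Lambda E}{4\varepsilon},\qquad E_0=\varepsilon\Theta^{-1}. \tag{A5}$$

Choose the gains

$$\Gamma_0=\sqrt{2\kappa}\,E\Theta/\varepsilon,\qquad \Gamma_j=\sqrt{\ell_j}\,Ev_j/(4\varepsilon).$$

Then (A5) says that $E$ solves the linear equation for the $\beta$-moment matrix of (A4), with the correct initial value. So $E_t$ is that matrix.

Work in the eigenbasis $\phi_\pm=(1,\mp i)^\top/\sqrt2$ of $C$, in which $C=\mathrm{diag}(1,-1)$. The diagonal entries of $R$ and $\Lambda^\sharp$ are $\bar r$ and $\bar\ell$. By (3), the off-diagonal entries satisfy $\Lambda^\sharp_{+-}=-(4c^2-1)R_{+-}$. Define

$$\Pi_*=\mathrm{diag}(\pi_+,-\pi_-),\qquad \pi_-=\frac{c^2-\frac14}{\sigma_{\rm fr}} .$$

The hypothesis $\ell_1\ge\ell_2$ gives $c^2\ge\frac14$. Since $\pi_+=(\sigma_{\rm fr}^2-\frac14)/\sigma_{\rm fr}$, inequality (5) gives $0\le\pi_-\le\pi_+$.

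Evaluate the right side of (11) at $\Pi_*$, using $\pi_+=4\varepsilon\sigma_{\rm fr}$.

- The off-diagonal entry is $[\sigma_{\rm fr}\pi_--(c^2-\frac14)]R_{+-}=0$.
- The $++$ entry is $2\kappa(\sigma_{\rm th}-\sigma_{\rm fr})+\bar\ell/4-\bar r\pi_+^2/(4\varepsilon)$, which vanishes by (4).
- The $--$ entry is $2\kappa(\sigma_{\rm th}+\beta/2+\pi_-)+\bar\ell/4-\bar r\pi_-^2/(4\varepsilon)$, which exceeds the $++$ entry.

Hence $\Delta=\Pi-\Pi_*$ satisfies

$$\dot\Delta\ge-B\Delta-\Delta B^\dagger,\qquad B=\kappa I+\frac{(\Pi+\Pi_*)R}{8\varepsilon}.$$

Since $\Delta_0\ge0$ by (5), it follows that

$$\Pi_t\ge\Pi_*\ge\pi_+C .$$

The matrix $\Pi_t^{-1/2}C\Pi_t^{-1/2}$ has a positive eigenvalue. So there is $\phi$ with $\Pi_t\phi=\lambda C\phi$ and $\phi^\dagger C\phi=1$. Then $\lambda=\phi^\dagger\Pi_t\phi\ge\pi_+$, and

$$\phi^\dagger E_t\phi=\varepsilon/\lambda\le\varepsilon/\pi_+.$$

Take $\hat a=\phi^\dagger\hat{\mathbf x}$ and $\hat e=\phi^\dagger\hat{\mathbf e}_t$. We have $[\hat a,\hat a^\dagger]=\phi^\dagger C\phi=1$, so (10) holds with $K'=0$.

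*Case (b).* Compute the gains as above, but with $R$ replaced by $\bar rI$ and with $\Lambda=0$. Then $\Pi$, $E$ and $\Gamma_0$ are diagonal, and $\Pi_{++}\ge\pi_+$ by the same comparison.

The component $\phi_+^\dagger\hat{\mathbf L}$ obeys a closed scalar equation. The actual angle enters only through a noise of variance

$$\tfrac14\sum_jr_j|\phi_+^\dagger Jv_j|^2\,dt=\tfrac14\bar r\,dt, \tag{A6}$$

which is the same for every angle. Thus $\mathbb E\|\phi_+^\dagger\hat{\mathbf L}\|_\beta^2=\varepsilon/\Pi_{++}\le\varepsilon/\pi_+$ under any feedback.

*Other initial states.* Keep the gains and take $\hat{\mathbf e}_0=0$. The initial moment matrix is at most $(1+K')E_0$, with $K'$ determined by the energy.

The source term in the linear moment equation is at least $2\kappa E\Theta E/\varepsilon$. As $E$ is uniformly bounded below, this is at least $\gamma_0E$ for some $\gamma_0>0$. Hence $(1+K'e^{-\gamma_0t})E_t$ is a supersolution of that equation, which proves (10). In case (b), apply this argument to the $++$ entry. $\blacksquare$

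### 3. Corollary 1

The interaction picture removes the Hamiltonian. It preserves the form of the damping and the set of unit vectors.

For each oscillator $i$, construct $\hat e_i$ on its own environment as in case (b) above. The backaction variances (A6) of the individual oscillators may depend on the record, but their sum is always $M\bar k\,dt/4$. The scalar moment equations are linear with identical coefficients, so

$$\sum_i\mathbb E\|\hat a_i-\hat e_i\|_\beta^2\le M\varepsilon/\pi_+. \tag{A7}$$

Each $\hat e_i$ is linear in the fields and therefore acts on at most two modes. Let $\hat\tau$ be the record-averaged state of the oscillators and these modes. It has finite energy. The entanglement of formation $E_F$ is convex and bounded by the local entropy, so $\mathbb E\,S(\hat\rho_t)\ge E_F(\hat\tau)$.

Theorem 1 of Ref. [13] gives the following. Let $\hat\tau$ be a bipartite finite-energy state of finitely many modes, and let $A_i,B_i$ be disjoint groups of modes on the two sides. Then $E_F(\hat\tau)\ge\sum_iE_F(\hat\tau_i^{\rm G})$, where $\hat\tau_i^{\rm G}$ is the centered Gaussian state with the covariance of $\hat\tau$ on $A_iB_i$.

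Centering does not increase $\|\hat a_i-\hat e_i\|_\beta$. Apply (9) to the members of any pure-state decomposition of $\hat\tau_i^{\rm G}$, sum over $i$, and use (A7). $\blacksquare$

### 4. Theorem 2

Let $H(D)=g(\sqrt D-\frac12)$, which is increasing and concave, and let $D_*=1/(4\eta)$.

Let $m$ be an estimate of $\hat{\mathbf x}$ computed from the record. On an event $\mathcal B$, let $\Sigma$ be the symmetrized second-moment matrix of $\hat{\mathbf x}-m$. Entropy is concave, invariant under displacements, and maximized by Gaussian states. Therefore

$$\mathbb E[S(\hat\rho_t)\mid\mathcal B]\le H(\det\Sigma)\le H(D_*)+H'(D_*)\,\delta,\qquad\delta=\det\Sigma-D_*. \tag{A8}$$

If $m$ is then updated by the Kalman–Bucy filter under homodyne detection, $\Sigma$ obeys (1). This holds whether or not the state is Gaussian, because the error equation is linear.

We first take $\kappa=0$ and build a cycle of three stages.

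*Reset.* Use lab-fixed homodyne detection for a time $T_0>1$. Since $\omega>0$, the system is observable. The first unit of this record thus gives an unbiased linear estimate whose error involves only fresh noise. Update this estimate by the Kalman–Bucy filter, and adopt it as $m$ at the end of the stage.

The averaged state displaced by $-m$ is then a centered Gaussian state that does not depend on the past. As $T_0\to\infty$, its covariance tends to the lab-fixed steady state $\Sigma_\infty>0$. By (13), $\det\Sigma_\infty=D_*$.

*Herald.* Work in the displaced, rotating frame, and measure the phase-locked quadrature $\hat X$ for a time $\tau$. Given $\hat X=x$, the flat temporal mode of the collected light is coherent, with amplitude $\sqrt{r_1\tau}\,x/2$. Displace it to the amplitude $\sqrt{r_1\tau}\,(x+x_0)/2$ and send it to an on/off detector.

The $n$-photon Kraus operator is

$$e^{-\hat z^2/2}\hat z^n/\sqrt{n!},\qquad \hat z=\sqrt{r_1\tau}\,(\hat X+x_0)/2.$$

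The terms $n\ge2$ contribute $O(\tau^2)$ to the unnormalized moments. The lost light adds $O(\tau)$ to the momentum variance. As $\tau\to0$, the moments after a click therefore tend to those of the normalized state proportional to $(\hat X+x_0)\hat\rho(\hat X+x_0)$.

Evaluate these moments for the centered Gaussian state $\hat\rho$ with covariance $\Sigma_\infty$. A shear of $\hat P$ removes the correlation and leaves variances with $\sigma_x\sigma_p=D_*$. Put $y=\sigma_x/(\sigma_x+x_0^2)$. The Weyl symbol of $(\hat X+x_0)\hat P^2(\hat X+x_0)$ is $(x+x_0)^2p^2+\frac12$. Gaussian integration gives the variances after the click,

$$\sigma_x(1-2y+4y^2)\qquad\text{and}\qquad\sigma_p+\frac y{2\sigma_x}.$$

Their product, which bounds the determinant, is

$$D_*-\frac y2\Big(\frac1\eta-1\Big)+O(y^2).$$

We may thus fix a large $x_0$, a large $T_0$ and a small $\tau$ so that a click has positive probability and gives $\delta<0$. In each branch, shift $m$ by the conditional mean of the error.

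*Hold.* For a time $T_1$, use homodyne detection. Keep the angle phase-locked after a click, and lab-fixed otherwise. Then reset. During the reset, we bound the entropy using the estimate carried over from this stage.

*Balance.* The herald stage contributes a fixed finite amount to the time integral of (A8). Without a click, $\delta$ decays exponentially throughout the hold and the reset, so its integral is bounded independently of $T_1$. After a click, $\delta$ follows (14) during the hold, and stays negative during the reset by (13). Hence

$$\int_{\rm cycle}\big[\mathbb E\,S(\hat\rho_t)-H(D_*)\big]dt\le K_1-K_2\ln(1+r_1V_0T_1),$$

where $K_1$ and $K_2,V_0>0$ do not depend on $T_1$. Fix $T_1$ so that the right side is negative.

*Positive $\kappa$.* Keep $x_0$ and the durations. The reset still gives a Gaussian error independent of the past, so the same bound applies to every cycle after the first reset.

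Before the on/off measurement, the error and the displaced light mode are jointly Gaussian, with moments continuous in $\kappa$. The unnormalized no-click moments are Gaussian integrals, and the click moments are the totals minus these. So the click probability and both branch covariances are continuous at $\kappa=0$.

The solutions of (1) on the fixed cycle are continuous as well, and hence so is the integrated bound (A8). Since $S_{\rm fr}\to H(D_*)$ as $\kappa\to0$, the strict inequality persists for small $\kappa$. $\blacksquare$

### 5. Theorem 3

Write $\langle A,B\rangle=\mathrm{tr}(AB)$. Symmetric $2\times2$ matrices satisfy

$$ABA=\langle A,B\rangle A-(\det A)B^\sharp. \tag{A9}$$

If both are positive definite, then also $\langle A^\sharp,B\rangle\ge2\sqrt{\det A\det B}$.

*Change of variables.* For $D=\det\Sigma$, Eq. (15) gives

$$\dot D=\langle Q^\sharp,\Sigma\rangle-4\kappa D-(D-c^2)\langle R,\Sigma\rangle. \tag{A10}$$

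Damping bounds $\Sigma$ from above. The first two terms of (A10) sum to at least $4\kappa\sqrt D(\sigma_{\rm th}-\sqrt D)$. By (5), $\dot D>0$ whenever $D-c^2$ is positive and sufficiently small. Thus, for all controls with values in $\mathcal R$, the matrix $N_t$ stays in one compact set of positive definite matrices.

Equations (15), (A9) and (A10) give

$$\dot N=\omega[N,J]+wQ+hR^\sharp-\gamma N,\qquad\gamma:=\langle Q^\sharp,N\rangle-2\kappa h. \tag{A11}$$

Here $w=w(N)$ is the positive root of $w+c^2w^2=\det N$. It is an increasing concave function of $\det N$, and $h\,dw=\langle N^\sharp,dN\rangle$. At a steady state, (A10) gives $\gamma=2\kappa+\langle R,\Sigma\rangle>0$.

Applying (A9) to $NQ^\sharp N$ turns (A11) into (18). Treating $N$ and $w$ as independent, the quadratic part of $F$ is

$$-c^2(wQ-2\kappa N)Q^{-1}(wQ-2\kappa N)-(\det Q-4\kappa^2c^2)\,NQ^{-1}N .$$

Since $\det Q\ge4\kappa^2\sigma_{\rm th}^2>4\kappa^2c^2$, the map $F$ is matrix concave in $(N,w)$.

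*The multiplier.* Let $R_\star$ attain $p^\star$, chosen in the interior of the disk if possible. Mark its steady-state quantities by $\star$. The steady state is stabilizing, so it depends smoothly on the symmetric matrix $R$ near $R_\star$. Define the symmetric matrix $G$ by

$$dw_\infty=h_\star\langle G,dR^\sharp\rangle .$$

Optimality gives $\langle G,R^\sharp\rangle\le\langle G,R_\star^\sharp\rangle$ for all $R\in\mathcal R$. Along any protocol, $z=\langle G,N\rangle$ therefore satisfies

$$\dot z\le\Psi(N):=\langle G,F(N,w(N),R_\star)\rangle,\qquad\Psi(N_\star)=0. \tag{A12}$$

Differentiating the steady-state equation in $R$ shows that $dw+d\Psi=0$ at $N_\star$. This holds in all directions, because the map $dR\mapsto dN_\infty$ is invertible.

At fixed $w$, we have $dF=-B\,dN-dN\,B^\top$, where now

$$B=\omega J-\kappa h_\star I+N_\star Q^\sharp,\qquad\mathrm{tr}B=\gamma_\star .$$

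Since $dw$ is proportional to $\langle N_\star^\sharp,dN\rangle$, there is a real $\nu$ with

$$B^\top G+GB=\nu N_\star^\sharp,\qquad 2\gamma_\star\det G=\nu z_\star. \tag{A13}$$

The second identity follows by pairing the first with $G^\sharp$.

*Positivity.* We claim that $G>0$ and $\nu>0$.

The perturbation $dR=\Sigma_\star^{-1}$ changes the right side of (15) by $-(1-c^2/\det\Sigma_\star)\Sigma_\star<0$. By the stable Lyapunov equation for the perturbation, the steady covariance strictly decreases. Hence $dw_\infty>0$, which means $z_\star>0$.

If $R_\star$ is interior, then $\langle G,D_s^{-1}UD_s^{-1}\rangle=0$ for all traceless symmetric $U$. So $G$ is a multiple of $D_s^2$, and it is positive because $z_\star>0$. Then (A13) gives $\nu>0$.

Otherwise $k_2=0$ and $R_\star$ has rank one. Now $Q\propto I$, so $w_\infty$ is invariant under rotations of $R$. Choose axes in which $R_\star=\mathrm{diag}(r,0)$. Rotation invariance makes $G$ diagonal.

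In this case $\mathcal R$ contains a positive multiple of every nonzero positive semidefinite matrix, in particular of $N_\star^\sharp$. Optimality and $z_\star>0$ then give $rG_{22}=\langle G,R_\star^\sharp\rangle>0$.

The steady-state form of (A11) gives

$$(N_\star)_{22}-(N_\star)_{11}=\frac{h_\star r\gamma_\star}{\gamma_\star^2+4\omega^2}>0.$$

So $B_{22}\ge\frac12\mathrm{tr}B>0$. The $22$ entry of (A13) reads $2G_{22}B_{22}=\nu(N_\star)_{11}$, whence $\nu>0$. Then $\det G>0$ by (A13), which proves the claim.

*A separation property.* We show that

$$w(N)>w_\star\quad\Longrightarrow\quad\Psi(N)<0. \tag{A14}$$

Let $\lambda=h/h_\star\ge1$, and split

$$(N-N_\star,\ w-w_\star)=(N-\lambda N_\star,\ 0)+\big((\lambda-1)N_\star,\ w-w_\star\big).$$

By (18) and (A9), the derivative of $F$ at the steady state in the second direction is

$$(\lambda-1)\big[F(N_\star,w_\star,R_\star)-\gamma_\star N_\star\big]=-(\lambda-1)\gamma_\star N_\star .$$

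The function $\langle G,F\rangle$ is concave, so it lies below its tangent plane. With (A13), this gives

$$\Psi(N)\le-\nu\langle N_\star^\sharp,N-\lambda N_\star\rangle-(\lambda-1)\gamma_\star z_\star .$$

The ratio $\det N/h^2$ is strictly increasing in $w$, with derivative $h^{-3}$. Therefore

$$\langle N_\star^\sharp,N\rangle\ge2\sqrt{\det N_\star\det N}>2\lambda\det N_\star=\lambda\langle N_\star^\sharp,N_\star\rangle,$$

and (A14) follows.

*Time averages.* Since $G>0$, every symmetric $A$ with $\langle G,A\rangle=0$ has $\det A\le0$. Thus $\det N$, and hence $w(N)$, is concave on each level set $\{N>0:\langle G,N\rangle=z\}$. On such a set, (A11) gives

$$\Psi=\omega\langle G,[N,J]\rangle-z\langle Q^\sharp,N\rangle+w\langle G,Q\rangle+h\big(\langle G,R_\star^\sharp\rangle+2\kappa z\big).$$

This is an affine function plus a nonnegative multiple of $w$, so it is concave too.

Take any sequence of protocols with horizons $T\to\infty$. Pass to a weak limit of the distributions of $N_t$, with $t$ uniform on $[0,T]$, and let $\mathsf E$ denote expectation under this limit.

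For continuous $\chi\ge0$, the integral $\int_0^T\chi(z)\dot z\,dt$ is bounded. Hence (A12) gives $\mathsf E[\chi(z)\Psi]\ge0$ for all such $\chi$, that is, $\mathsf E[\Psi\mid z]\ge0$.

The conditional mean $\bar N=\mathsf E[N\mid z]$ lies on the level set of $z$. By Jensen's inequality, $\Psi(\bar N)\ge0$, so $w(\bar N)\le w_\star$ by (A14). A second application gives $\mathsf E[w\mid z]\le w_\star$.

Finally, $p=\frac12\sqrt{w/(1+c^2w)}$ is increasing and concave in $w$. Hence $\mathsf E\,p\le p^\star$. This proves the upper bound in (16), and the geometric mean is no larger than the arithmetic one. Fast vibration realizing $R_\star$ approaches $p^\star$ for both means, by averaging about an exponentially stable steady state [6,20]. $\blacksquare$
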